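# A Characterization of the Solutions of Convex Quasi-Equilibrium Problems that Approximate-KKT Conditions Can Miss

Claude

*Autonomous unpublished manuscript*

**Abstract**

A solution of a quasi-equilibrium problem (QEP) need not satisfy the Approximate Karush-Kuhn-Tucker (AKKT) condition, so Augmented Lagrangian methods may be unable to approach it. We determine which solutions can be lost in this way. We consider smooth bifunctions that are convex in the second variable, and continuous constraint maps with nonempty compact convex values. A *formulation* is a smooth convex description of the epigraph form of the problem. We prove that a compact set of solutions contains an AKKT point in every formulation if and only if no continuous deformation of the constraints immediately removes all nearby approximate solutions. For semialgebraic constraint maps, this is equivalent to stability under all small perturbations of the constraints. An isolated solution is a limit of exact solutions of Augmented Lagrangian subproblems in every formulation if and only if its fixed point index is nonzero. No constraint qualification or monotonicity is assumed. We deduce that validity of AKKT in every formulation is undecidable for semialgebraic box constraints. For one fixed description, we also characterize AKKT by a stability property without convexity.

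**Keywords:** Quasi-equilibrium problems; Approximate-KKT conditions; Augmented Lagrangian methods; Stability; Fixed point index.

## 1 Introduction

Let $f:\mathbb R^n\times\mathbb R^n\to\mathbb R$ satisfy $f(x,x)=0$, and let $K:\mathbb R^n\rightrightarrows\mathbb R^n$. The quasi-equilibrium problem is to

$$\text{find } x\in K(x) \text{ such that } f(x,y)\ge 0,\ \forall\, y\in K(x). \tag{QEP}$$

Equilibrium problems, quasi-variational inequalities (QVIs) and generalized Nash equilibrium problems (GNEPs) are special cases.

In computations one writes $K(x)=\{y: g(x,y)\le0\}$, and penalty and Augmented Lagrangian methods [2, 11, 12, 15] drive the residual of the KKT system to zero. Their feasible limit points are Approximate-KKT (AKKT) points. In nonlinear programming and in variational inequalities this is no restriction, since every solution is an AKKT point [1, 9]. Bueno, Haeser and Rojas [3] discovered that this fails for GNEPs. Bueno, Haeser, Lara and Rojas [2] showed the same for QEPs, so their method excludes some solutions before it starts. Both papers exhibit classes of constraints for which nothing is lost, but they do not characterize the solutions at risk.

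We give such a characterization for convex QEPs (Assumption 2.1). Since AKKT depends on the functions used to write the problem, we ask which solutions satisfy it in every *formulation*, that is, in every smooth convex description of the epigraph form. The usual descriptions of $K$ are special cases. The results are as follows.

1. A compact set of solutions contains an AKKT point in every formulation if and only if it is stable along continuous deformations of $K$. If $K$ is semialgebraic, or more generally definable, this is the same as stability under all small perturbations of $K$ (Theorem 4.1).
2. An isolated solution is a limit of *exact* solutions of Augmented Lagrangian subproblems in every formulation if and only if its index is nonzero (Theorem 5.1).
3. The property in item 1 is undecidable, even for one solution of a problem with semialgebraic box constraints (Theorem 6.1). Hence no algorithmically checkable criterion captures it exactly.

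For a fixed, possibly non-convex description, Theorem 4.2 identifies AKKT with a stability property under $C^1$ errors in $g$. The epigraph variable cannot be omitted from the first two equivalences (Example 4.1).

The idea of classifying solutions by their persistence is classical. Essential fixed points are due to Fort [6], and their relation with the index to O'Neill [13]. Govindan and Wilson [8] characterized equilibrium components of nonzero index by stability in all equivalent games; see also [14]. Item 2 is an analogue of their theorem, and the removal of a solution of index zero by Hopf's extension theorem comes from this literature. Franek and Krčál [7] related robust zeros of equations to the extension problem for maps into spheres, and item 3 adapts their reduction to a single point. Recent work on GNEPs treats stability of KKT pairs [18] and solution concepts defined by penalization [16]. To our knowledge, the equivalences between sequential optimality conditions and stability proved here are new.

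Section 2 fixes notation. Section 3 turns stability into a selection problem. Sections 4 and 5 treat the AKKT condition and the Augmented Lagrangian subproblems. Section 6 discusses moving sets, shared constraints and boxes.

## 2 Preliminaries

Norms are Euclidean unless indicated, $\mathbb B$ is the closed unit ball, and $a_+=\max\{a,0\}$ componentwise. The normal cone $N_C(x)$ is empty if $x\notin C$. Let $\mathcal K$ be the set of maps $\mathbb R^n\rightrightarrows\mathbb R^n$ that have nonempty compact convex values and are continuous for the Hausdorff distance $d_H$. Closeness in $\mathcal K$ is measured by $\sup_x d_H(K(x),K'(x))$.

The next assumption is in force everywhere except in Section 4.2.

**Assumption 2.1.** *The bifunction $f$ is continuously differentiable, $f(x,x)=0$, each $f(x,\cdot)$ is convex, and $K\in\mathcal K$.*

Put $F(x)=\nabla_yf(x,x)$. The solutions of (QEP) are the zeros of the residual

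$$r_K(x)=\operatorname{dist}\big(0,\,F(x)+N_{K(x)}(x)\big)\in[0,+\infty].$$

**Definition 2.1** ([2, Definition 3.1]). *Let $g:\mathbb R^n\times\mathbb R^n\to\mathbb R^m$ be $C^1$. A point $\bar x$ with $g(\bar x,\bar x)\le0$ is AKKT for $(f,g)$ if there are $x^k\to\bar x$ and $\lambda^k\in\mathbb R^m_+$ with*

$$F(x^k)+\sum_{i=1}^m\lambda_i^k\nabla_yg_i(x^k,x^k)\to0,\qquad \min\{-g_i(x^k,x^k),\lambda_i^k\}\to0\quad\forall\, i.$$

Write $z=(x,s)$ and $\zeta=(y,t)$ for points of $\mathbb R^{n+1}$. The *epigraph form* of (QEP) is the QEP with bifunction $t-s$ and constraint map

$$E(z)=\{(y,t):\ y\in K(x),\ f(x,y)\le t\}.$$

Its solutions are the points $(\bar x,0)$ such that $\bar x$ solves (QEP).

**Definition 2.2.** *A description of $K$ is a $C^1$ map $g$, with finitely many components convex in the second argument, such that $K(x)=\{y:g(x,y)\le0\}$. A formulation of (QEP) is a description $G$ of $E$. We call $\bar x$ AKKT in this formulation if $(\bar x,0)$ is AKKT for $(t-s,G)$.*

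A description $g$ of $K$ gives the formulation $G=(g,f-t)$. In an AKKT sequence for $G$ the last multiplier tends to $1$. Thus $\bar x$ is AKKT in this formulation exactly when it is AKKT for $(f,g)$.

Our main tool is the tilted gap function

$$h(x,u)=\max_{y\in K(x)}\{\langle u,y-x\rangle-f(x,y)\},\qquad m_\varepsilon(x)=\min_{\|u\|\le\varepsilon}h(x,u).$$

Both functions are continuous, and $h$ is convex in $u$. Let $\varphi_x$ equal $f(x,\cdot)$ on $K(x)$ and $+\infty$ elsewhere. Its conjugate is $\varphi_x^*(u)=h(x,u)+\langle u,x\rangle$. Consequently,

$$v\in\nabla_yf(x,y)+N_{K(x)}(y)\iff y-x\in\partial_uh(x,v), \tag{2.1}$$

$$\operatorname{argmin}h(x,\cdot)=F(x)+N_{K(x)}(x),\qquad \inf h(x,\cdot)=-\varphi_x(x). \tag{2.2}$$

So $x$ is a solution if and only if $0$ minimizes $h(x,\cdot)$, and then $m_\varepsilon(x)=0$. In particular, the solution set is closed. Define

$$\Omega=\{z:\ z\notin E(z)\},\qquad W(z)=\{u:\ h(x,u)<-s\}.$$

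By (2.2), $z\in\Omega$ if and only if $W(z)\neq\emptyset$. The set $\Omega$ is open.

We often use the following standard consequence of partitions of unity.

**(SP)** *Let a multifunction $T$ from a metric space to $\mathbb R^d$ have nonempty convex values. If each $u\in T(z)$ belongs to $T(z')$ for all $z'$ near $z$, then $T$ has a continuous selection.*

A *descent field* on a set containing no solutions is a continuous map $p$ with $h(x,p(x))<h(x,0)$. Descent fields exist by (SP), never vanish, and form a convex set.

**Definition 2.3.** *Let $V$ be bounded and open, with no solution on $\partial V$. The index $\operatorname{ind}(V)$ is the Brouwer degree on $V$, at $0$, of any continuous extension of a descent field on $\partial V$. The index of an isolated solution is that of a small ball around it.*

By excision, $\operatorname{ind}(V)$ depends only on the set of solutions in $V$. If $y$ minimizes $f(x,\cdot)$ on $K(x)$, then $h(x,u)\ge\langle u,y-x\rangle+h(x,0)$. Hence a descent field satisfies

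$$\langle p(x),x-y\rangle>0\quad\text{for all } y\in\operatorname{argmin}_{K(x)}f(x,\cdot). \tag{2.3}$$

This shows that $\operatorname{ind}$ is the usual fixed point index of the best response map.

## 3 Stable Solutions of QEPs

Let $U\subset\mathbb R^n$ be compact and $\varepsilon>0$. A map $K'\in\mathcal K$ *clears* $(U,\varepsilon)$ if $r_{K'}(x)\ge\varepsilon$ for all $x\in U$. A *deformation* is a continuous path $(K_\sigma)_{0\le\sigma\le1}$ in $\mathcal K$ with $K_0=K$. It clears $(U,\varepsilon)$ if every $K_\sigma$ with $\sigma>0$ does.

**Definition 3.1.** *Let $S$ be a nonempty compact set of solutions, and let $(U,\varepsilon)$ range over the compact neighborhoods of $S$ and the positive numbers. We call $S$*

(a) *stable if no $(U,\varepsilon)$ is cleared by maps arbitrarily close to $K$;*

(b) *path-stable if no $(U,\varepsilon)$ is cleared by a deformation.*

*A solution $\bar x$ is called stable or path-stable if $\{\bar x\}$ is.*

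Thus $S$ is stable when, for each $\varepsilon>0$, every $K'$ close enough to $K$ has a point within $\varepsilon$ of $S$ with residual less than $\varepsilon$. Stable sets are path-stable.

**Definition 3.2.** *For $\eta>0$, an $\eta$-escape on $(U,\varepsilon)$ is a continuous map $u:U\to\mathbb R^n$ with*

$$\|u(x)\|=\varepsilon,\qquad h(x,u(x))<m_\varepsilon(x)+\eta .$$

*An escape family is a continuous map $u:U\times(0,\infty)\to\mathbb R^n$ such that each $u(\cdot,\eta)$ is an $\eta$-escape.*

It suffices to construct an escape family for small $\eta$, since it can then be continued as a constant in $\eta$.

**Lemma 3.1.** *Let $h':U\times\mathbb R^n\to\mathbb R$ be continuous and convex in $u$, with $|h'-h|\le\eta/3$ on $U\times\varepsilon\mathbb B$. Suppose that no $h'(x,\cdot)$ has a global minimizer of norm less than $\varepsilon$. Then $u(x)=\operatorname{argmin}_{\varepsilon\mathbb B}h'(x,\cdot)$ is single-valued and is an $\eta$-escape.*

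*Proof.* An interior minimizer would be global. So the set of minimizers is a convex subset of a sphere, that is, a point. It depends continuously on $x$ by the maximum theorem, and $h(x,u(x))\le m_\varepsilon(x)+2\eta/3$. $\square$

**Proposition 3.1.** *Let $U$ be compact and $\varepsilon>0$.*

(a) *If maps arbitrarily close to $K$ clear $(U,\varepsilon)$, then $\eta$-escapes on $(U,\varepsilon)$ exist for all $\eta>0$. If a deformation clears it, then an escape family exists.*

(b) *If $\eta$-escapes on $(U,\varepsilon)$ exist for all $\eta>0$, then $(U,\varepsilon/4)$ is cleared by translates $K(x)-d(x)$ with $d$ continuous and arbitrarily small. If an escape family exists, then a deformation clears $(U,\varepsilon/4)$.*

*Proof.* (a) Let $h'$ be the tilted gap function of $(f,K')$. As $K'\to K$, we have $h'\to h$ uniformly on $U\times\varepsilon\mathbb B$. If $K'$ clears $(U,\varepsilon)$, then Lemma 3.1 applies by (2.2).

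For a deformation, with gap functions $h_\sigma$, the resulting minimizer $u_\sigma(x)$ is continuous on $U\times(0,1]$. The function

$$e(\sigma)=\sigma+3\max_{\sigma'\le\sigma}\ \max_{U\times\varepsilon\mathbb B}|h_{\sigma'}-h|$$

is continuous and strictly increasing, with $e(0)=0$. Hence $u_{e^{-1}(\eta)}(x)$ defines an escape family.

(b) Extend an $\eta$-escape $u$ to a continuous map $\mathbb R^n\to\varepsilon\mathbb B$ and put $d=2\eta\varepsilon^{-2}u$. Take $\eta$ so small that $\|\nabla_yf(x,y)-F(x)\|\le\varepsilon/4$ whenever $x\in U$ and $\|y-x\|\le2\eta/\varepsilon$.

Suppose that $x\in U$, $w\in F(x)+N_{K(x)-d(x)}(x)$ and $\|w\|<\varepsilon/4$. Set $y=x+d(x)$ and $v=w-F(x)+\nabla_yf(x,y)$. Then $\|v\|\le\varepsilon/2$, and $d(x)\in\partial_uh(x,v)$ by (2.1). Therefore

$$h(x,u(x))\ge h(x,v)+\langle d(x),u(x)-v\rangle\ge m_\varepsilon(x)+\eta,$$

a contradiction. So $K-d$ clears $(U,\varepsilon/4)$.

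For a family, make the extension jointly in $(x,\eta)$, with support in a fixed compact set of points $x$. The translates then depend continuously on $\eta$ and tend to $K$ as $\eta\to0$. $\square$

It follows that $S$ is unstable exactly when some $(U,\varepsilon)$ has $\eta$-escapes for all $\eta$, and that stability can be tested on translates. Likewise, $S$ fails to be path-stable exactly when some $(U,\varepsilon)$ has an escape family.

**Proposition 3.2.** *If $\operatorname{ind}(V)\ne0$, then the set $S$ of solutions in $V$ is stable. If $K(\mathbb R^n)$ is bounded, then the whole solution set has index $1$ and is stable.*

*Proof.* The set $S$ is compact, and it is nonempty because otherwise a descent field would exist on $\overline V$. Given $(U,\varepsilon)$, put $V'=V\cap\operatorname{int}U$. On the compact set $\partial V'$ we have $m_\varepsilon(x)<h(x,0)$. For small $\eta$, an $\eta$-escape would be a descent field on $\partial V'$ without zeros in $V'$. This would give $\operatorname{ind}(V)=\operatorname{ind}(V')=0$.

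For the second claim, let $V$ be an open ball centered at $0$ that contains $K(\mathbb R^n)$. By (2.3), a descent field on $\partial V$ is never a negative multiple of $x$. So it is homotopic to the identity through fields without zeros. $\square$

We now show that the two notions of stability agree for tame constraints. *Definable* refers to a fixed o-minimal structure on the real field; semialgebraic sets are an example. We use two standard theorems.

*Triviality* ([10], [5, Chapter 9]). Let $\pi:A\to B$ be continuous and definable, and let $A_1,\dots,A_k\subset A$ be definable. Then $B$ has a finite definable partition with the following property. Over each piece $C$ there is a definable homeomorphism $\pi^{-1}(C)\to\Phi\times C$ that commutes with the projections to $C$ and takes each $A_j\cap\pi^{-1}(C)$ to a product $\Phi_j\times C$.

*Triangulation* ([5, Chapter 8]). A compact definable set has a finite triangulation in which finitely many given definable subsets are unions of open simplices.

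**Lemma 3.2.** *Let $U$ be compact and definable, $\Sigma$ a sphere, and $D\subset U\times(0,1)\times\Sigma$ definable and relatively open. Suppose that the projection $D\to U\times(0,1)$ has a continuous section over each $U\times\{\eta\}$. Then it has one over $U\times(0,\eta_1]$ for some $\eta_1>0$.*

*Proof.* Partition $U\times(0,1)$ into definable sets $P_j$ over which $D$ is trivial. Apply triviality again to $U\times(0,1)\to(0,1)$ and the sets $P_j$. For some $\eta_0>0$, this identifies $U\times(0,\eta_0)$ with $\Phi\times(0,\eta_0)$, preserving $\eta$, so that $P_j$ becomes $\Phi_j\times(0,\eta_0)$. Triangulate the compact set $\Phi$ compatibly with the $\Phi_j$. Then $D$ is trivial over $\Delta^\circ\times(0,\eta_0)$ for every open simplex $\Delta^\circ$.

Fix $I=[\alpha,\beta]\subset(0,\eta_0)$ and a section over $\Phi\times\{\beta\}$. We extend it to $\Phi\times I$ by induction on the dimension of the simplices.

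For a closed simplex $\Delta$, the section is already defined on $R=(\partial\Delta\times I)\cup(\Delta\times\{\beta\})$. Since $R$ is a retract of $\Delta\times I$, its $\Sigma$-component extends continuously to $\Delta\times I$. As $D$ is open, this extension is a section near $R$. In particular, it is a section over $(\Delta\setminus\operatorname{int}\Delta')\times I$ for a slightly smaller concentric simplex $\Delta'\subset\Delta^\circ$. For a vertex, take $\Delta'=\Delta$.

Over $\Delta'\times I$ the set $D$ is a product, so a section is just a continuous map into the fiber. We have such a map on $(\partial\Delta'\times I)\cup(\Delta'\times\{\beta\})$. Composing it with a retraction onto this set defines the section over $\Delta'\times I$ and completes the induction.

Finally, start at $\eta_1=\eta_0/2$ and extend successively over the intervals $[2^{-k-1}\eta_1,2^{-k}\eta_1]$, $k\ge0$. $\square$

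**Theorem 3.1.** *If the graph of $K$ is definable, then every path-stable set is stable.*

*Proof.* Suppose that maps arbitrarily close to $K$ clear $(U,\varepsilon)$, where $U$ is a compact neighborhood of $S$. Shrink $U$ to a neighborhood that is a finite union of closed balls. Choose a polynomial map $P$ with $\|P-F\|\le\varepsilon/16$ on $U$, and put $\hat f(x,y)=\langle P(x),y-x\rangle$. For any constraint map, replacing $f$ by $\hat f$ changes the finite residuals on $U$ by at most $\varepsilon/16$.

By Proposition 3.1(a), $\hat f$ has $\eta$-escapes on $(U,\varepsilon/2)$ for all $\eta$. Its functions $\hat h$ and $\hat m_{\varepsilon/2}$ are definable. Lemma 3.2, applied to

$$D=\{(x,\eta,u):\ x\in U,\ 0<\eta<1,\ \|u\|=\varepsilon/2,\ \hat h(x,u)<\hat m_{\varepsilon/2}(x)+\eta\},$$

gives an escape family. By Proposition 3.1(b), a deformation clears $(U,\varepsilon/8)$ for $\hat f$. It therefore clears $(U,\varepsilon/16)$ for $f$. $\square$

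## 4 Approximate-Karush-Kuhn-Tucker Condition and Stability

### 4.1 Convex problems

Given a formulation $G$, write the gradient of its quadratic penalty as

$$\nu(z)=\sum_iG_i(z,z)_+\nabla_\zeta G_i(z,z)=:(a(z),-b(z))\in\mathbb R^n\times\mathbb R.$$

Convexity gives

$$\langle\nu(z),\zeta-z\rangle\le-\sum_iG_i(z,z)_+^2<0\qquad\text{for } z\in\Omega,\ \zeta\in E(z). \tag{4.1}$$

Thus $\nu\ne0$ on $\Omega$, and letting $t\to\infty$ shows that $b\ge0$. The next lemma shows that every continuous selection of $W$ is, up to any prescribed error, the slope $a/b$ of some formulation. In particular, formulations exist.

**Lemma 4.1.** *Let $v$ be a continuous selection of $W$ on $\Omega$, and let $\theta:\Omega\to(0,\infty)$ be continuous. There is a formulation consisting of one $C^\infty$ function $G\ge0$ such that $\nabla_\zeta G(z,z)=0$ for $z\notin\Omega$, while for $z\in\Omega$*

$$\nabla_\zeta G(z,z)=\beta(z)\,(\tilde v(z),-1),\qquad\beta(z)>0,\qquad\|\tilde v(z)-v(z)\|<\theta(z).$$

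*Proof.* Let $\psi(\tau)=\int_0^{\tau_+}e^{-1/\sigma}\,d\sigma$, a smooth convex function. Call a *brick* any function

$$(z,\zeta)\mapsto\chi(z)\,\psi(\langle u,y\rangle-t-\kappa),$$

where $\chi\ge0$ is smooth with compact support, and the constants $u,\kappa$ satisfy $\varphi_x^*(u)<\kappa$ on $\operatorname{supp}\chi$.

A brick is convex in $\zeta$ and vanishes for $\zeta\in E(z)$. Its $\zeta$-gradient at $(z,z)$ is a nonnegative multiple of $(u,-1)$. The coefficient is supported in the compact set $\{z\in\operatorname{supp}\chi:\langle u,x\rangle-s\ge\kappa\}$. There $u\in W(z)$, so this set lies in $\Omega$. Any countable sum of bricks with sufficiently small positive weights converges locally uniformly with all derivatives.

For $z_0\in\Omega$, take $u=v(z_0)$ and $\kappa$ strictly between $\varphi_{x_0}^*(u)$ and $\langle u,x_0\rangle-s_0$. Choose $\chi$ with $\chi(z_0)>0$ and with support in $\Omega$ so small that $\varphi_x^*(u)<\kappa$ and $\|u-v\|\le\theta/2$ on it. This brick has a positive coefficient near $z_0$, and countably many such neighborhoods cover $\Omega$. A weighted sum $G^0$ of the corresponding bricks satisfies, on $\Omega$,

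$$\nabla_\zeta G^0(z,z)=\beta_0(z)(v^0(z),-1),\qquad \beta_0>0,\qquad\|v^0-v\|\le\theta/2,$$

with $\beta_0$ continuous.

It remains to obtain the correct zero set. If $\zeta_0\notin E(z_0)$, then $t_0<\varphi_{x_0}(y_0)=\varphi_{x_0}^{**}(y_0)$. So $\langle u,y_0\rangle-t_0>\varphi^*_{x_0}(u)$ for some $u$, and some brick is positive at $(z_0,\zeta_0)$. Hence there are bricks $G^1,G^2,\dots$ whose common zero set is the graph of $E$.

Write their diagonal gradients as $\beta_j(z)(u_j,-1)$. Since $\beta_j$ has compact support in $\Omega$, we can choose weights $c_j>0$ so small that $G=G^0+\sum_jc_jG^j$ is smooth and

$$c_j\beta_j\|u_j-v\|\le2^{-j-2}\,\theta\,\beta_0\quad\text{on }\Omega .$$

Then $G$ is a formulation, $\beta=\beta_0+\sum_jc_j\beta_j\ge\beta_0$, and $\|\tilde v-v\|\le\theta/2+\theta/4$. For $z\notin\Omega$, the function $G(z,\cdot)$ attains its minimum at $z$, so its gradient vanishes there. $\square$

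We can now prove the main result.

**Theorem 4.1.** *Under Assumption 2.1, the following are equivalent for a nonempty compact set $S$ of solutions:*

(a) *$S$ is path-stable;*

(b) *in every formulation, some point of $S$ is AKKT.*

*If they fail, then (b) fails for a formulation with a single $C^\infty$ constraint. If the graph of $K$ is definable, then both are equivalent to stability of $S$.*

*Proof.* (a)$\Rightarrow$(b). Suppose that no point of $S$ is AKKT in a formulation $G$. We claim that, for some $\varepsilon>0$,

$$\|a(z)\|>\varepsilon\, b(z)\quad\text{for all } z\in\Omega \text{ within distance } \varepsilon \text{ of } S\times\{0\}. \tag{4.2}$$

Otherwise, there are $z^k\in\Omega$ converging to a point of $S\times\{0\}$ with $\|a(z^k)\|\le b(z^k)/k$. Then $b(z^k)>0$, because $\nu(z^k)\neq0$. The multipliers $\lambda^k=G(z^k,z^k)_+/b(z^k)$ satisfy

$$(0,1)+\sum_i\lambda_i^k\nabla_\zeta G_i(z^k,z^k)=\big(a(z^k)/b(z^k),\,0\big)\to0$$

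and $\min\{-G_i(z^k,z^k),\lambda_i^k\}=-G_i(z^k,z^k)_+\to0$. This is an AKKT sequence, so the claim holds.

Put $z(x,\eta)=(x,-m_\varepsilon(x)-\eta)$. As $m_\varepsilon=0$ on $S$, there are a compact neighborhood $U$ of $S$ and $\eta_0>0$ such that $z(x,\eta)$ is within $\varepsilon$ of $S\times\{0\}$ on $U\times(0,\eta_0]$. By (SP), there is a continuous $u_0(x,\eta)\in W(z(x,\eta))$ with $\|u_0\|<\varepsilon$. In particular, $z(x,\eta)\in\Omega$.

Evaluate $a$ and $b$ at $z=z(x,\eta)$. By (4.2), $a-bu_0\ne0$. So there is a unique $\tau>0$, continuous in $(x,\eta)$, such that

$$u=u_0+\tau(a-bu_0)=(1-\tau b)u_0+\tau a$$

has norm $\varepsilon$. Moreover $\tau b<1$: when $b>0$, the value $\tau=1/b$ gives the point $a/b$, which lies outside $\varepsilon\mathbb B$. For $y\in K(x)$ and $\zeta=(y,f(x,y))$, (4.1) yields

$$\langle u,y-x\rangle-f(x,y)+s=(1-\tau b)\big[\langle u_0,y-x\rangle-f(x,y)+s\big]+\tau\langle\nu(z),\zeta-z\rangle<0 .$$

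Thus $h(x,u)<-s=m_\varepsilon(x)+\eta$. We have found an escape family, so $S$ is not path-stable.

(b)$\Rightarrow$(a). Suppose that $S$ is not path-stable. Let $u$ be an escape family on $(U,\varepsilon)$, and let $U'\subset\operatorname{int}U$ be a compact neighborhood of $S$. Define

$$A=\{z\in\Omega:\ x\in U',\ -s\ge m_{\varepsilon/2}(x)\},\qquad O=\{z\in\Omega:\ x\in\operatorname{int}U,\ -s>m_\varepsilon(x)\}.$$

The set $A$ is closed in $\Omega$, and $O$ is open. Also $A\subset O$. Indeed, a point of $A\setminus O$ would satisfy $m_{\varepsilon/2}(x)=-s=m_\varepsilon(x)$. The minimum of $h(x,\cdot)$ over $\varepsilon\mathbb B$ would be attained in the interior and would be global. Then $W(z)=\emptyset$, contrary to $z\in\Omega$.

Choose a continuous $\omega:\Omega\to[0,1]$ that equals $1$ on $A$ and whose support relative to $\Omega$ lies in $O$. Let $v_0$ be any continuous selection of $W$, and put

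$$v(z)=\omega(z)\,u\big(x,-s-m_\varepsilon(x)\big)+(1-\omega(z))\,v_0(z),$$

where the first term is zero outside $O$. This is a continuous selection of $W$.

Let $z\in\Omega$ with $x\in U'$. If $z\in A$, then $\|v(z)\|=\varepsilon$. Otherwise $h(x,v(z))<-s<m_{\varepsilon/2}(x)$, which forces $\|v(z)\|>\varepsilon/2$.

Apply Lemma 4.1 with $\theta=\varepsilon/4$. For $x\in U'$ and $\lambda\ge0$, the vector $(0,1)+\lambda\nabla_\zeta G(z,z)$ is either $(0,1)$ or $(\lambda\beta\tilde v,\,1-\lambda\beta)$ with $\|\tilde v\|\ge\varepsilon/4$. Its norm is at least $\min\{1/2,\varepsilon/8\}$. So no point of $S$ is AKKT in this formulation.

The last assertion follows from Theorem 3.1. $\square$

The weak cone continuity property (WCCP) of [2] holds at $\bar x$ if the cone generated by the vectors $\nabla_yg_i(x,x)$, with $i$ active at $\bar x$, is outer semicontinuous at $x=\bar x$. Under WCCP an AKKT point is a KKT point [2, Theorem 3.3], but WCCP is not a constraint qualification. Theorem 4.1 and Proposition 3.2 show that it acts as one at path-stable solutions.

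**Corollary 4.1.** *Let $g$ be a description of $K$, and let $S$ be path-stable, for instance of nonzero index. Then $S$ contains an AKKT point of $(f,g)$. If WCCP holds on $S$, then $S$ contains a KKT point. When $K(\mathbb R^n)$ is bounded, this applies to the whole solution set.*

**Example 4.1.** Let $n=1$ and $K(x)=\{x-x^2\}$. The only solution is $0$. It is not path-stable, because $K-\sigma$ has no feasible point for $\sigma>0$. Hence its index is zero.

For $f(x,y)=y-x$ and $g(x,y)=(y-x+x^2)^2$, the KKT residual is $1+2\lambda x^2\ge1$, so AKKT fails. Every constraint is binary when $n=1$, so the statement on binary constraints in the preprint [2, Theorem 3.2] needs a further hypothesis.

Now let $f(x,y)=x-y$. In any description of $K$, the constraints violated at $x\ne0$ have positive $y$-derivative there. So each $x\neq0$ solves a quadratic penalty subproblem, and $0$ is AKKT in *every* description of $K$. However, in the formulation

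$$G=(y-x+x^2)^2+(y-x+2x^2-t)_+^2,$$

the two entries of $(0,1)+\lambda\nabla_\zeta G(z,z)$ add up to $1+2\lambda x^2\ge1$. The epigraph variable is therefore needed in Theorem 4.1 and in Theorem 5.1 below.

### 4.2 A fixed description without convexity

In this subsection $f$ and $g$ are only $C^1$, with $f(x,x)=0$. Let $r_g$ be the residual of the map $x\mapsto\{y:g(x,y)\le0\}$, defined with the regular normal cone [17].

**Theorem 4.2.** *Let $g(\bar x,\bar x)\le0$. Then $\bar x$ is AKKT for $(f,g)$ if and only if for each $\varepsilon>0$ there is $\delta>0$ with the following property. Whenever a $C^1$ map $g'$ is within $\delta$ of $g$ in the $C^1$ norm on the unit ball around $(\bar x,\bar x)$, there are $x\in\mathbb R^n$ and $e\in\mathbb R^m$ with*

$$\|x-\bar x\|\le\varepsilon,\qquad\|e\|\le\varepsilon,\qquad r_{g'-e}(x)\le\varepsilon .$$

*Proof.* Let $\bar x$ be AKKT, with active set $I$. The multipliers outside $I$ tend to zero and may be dropped. So there is a pair $(x,\lambda)$ with $\|x-\bar x\|\le\min\{\varepsilon,1/2\}$, $\|g_I(x,x)\|<\varepsilon$, $g_i(x,x)<0$ for $i\notin I$, and

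$$\Big\|F(x)+\sum_{i\in I}\lambda_i\nabla_yg_i(x,x)\Big\|<\varepsilon .$$

These strict inequalities persist for $g'$ if $\delta$ is small. Put $e_i=g_i'(x,x)$ for $i\in I$ and $e_i=0$ otherwise. Then $x$ is feasible for $g'-e$, and $\sum_{i\in I}\lambda_i\nabla_yg_i'(x,x)$ is a regular normal. Hence $r_{g'-e}(x)<\varepsilon$.

Conversely, apply the property to the perturbations $g_i+\delta_kf$, with $\delta_k>0$ sufficiently small. They agree with $g_i$ on the diagonal. We obtain $x^k\to\bar x$, $e^k\to0$ and $w^k\to0$ such that $w^k-F(x^k)$ is a regular normal at $x^k$ to

$$\{y:\ g_i(x^k,y)+\delta_kf(x^k,y)\le e_i^k\ \ \forall\, i\}.$$

By [17, Theorem 6.11], $x^k$ minimizes on this set a $C^1$ function whose gradient at $x^k$ is $F(x^k)-w^k$. The Fritz John conditions give $(\mu_0,\mu)\ge0$, not zero, with $\mu_i=0$ unless $g_i(x^k,x^k)=e_i^k$, and

$$\Big(\mu_0+\delta_k\sum_i\mu_i\Big)F(x^k)+\sum_i\mu_i\nabla_yg_i(x^k,x^k)=\mu_0w^k .$$

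The coefficient of $F(x^k)$ is positive even when $\mu_0=0$. Dividing by it gives multipliers $\lambda^k$ with KKT residual at most $\|w^k\|$ and $|\min\{-g_i(x^k,x^k),\lambda_i^k\}|\le|e_i^k|$. So $\bar x$ is AKKT. $\square$

## 5 Solution of the Augmented Lagrangian Subproblems

We return to Assumption 2.1 and consider the method of [2] with all constraints penalized. Let $g$ be a description of $K$, let $\rho>0$, and let $w\in\mathbb R^m_+$ be a multiplier estimate. Put

$$\Lambda(x,y)=f(x,y)+\frac\rho2\big\|(g(x,y)+w/\rho)_+\big\|^2,\qquad \ell(x)=\nabla_y\Lambda(x,x).$$

The subproblem asks for $x$ with $\Lambda(x,y)\ge\Lambda(x,x)$ for all $y$. By convexity, this means $\ell(x)=0$. Subproblems of a formulation are defined in the same way from $(t-s,G)$.

**Proposition 5.1.** *Let $g$ be a description of $K$, and let $w$ range over a bounded subset of $\mathbb R^m_+$. The following hold for all sufficiently large $\rho$, uniformly in $w$.*

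(a) *Given a compact neighborhood $U$ of a stable set and $\varepsilon>0$, some $x\in U$ has $\|\ell(x)\|<\varepsilon$.*

(b) *Given $V$ with $\operatorname{ind}(V)\ne0$, the subproblem has an exact solution in $V$.*

*Proof.* In (b), put $U=\overline V$. Let $Y$ be a closed ball whose interior contains $U$ and $K(U)$, and set

$$h'(x,u)=\max_{y\in Y}\{\langle u,y-x\rangle-\Lambda(x,y)\}.$$

As in (2.2), $\ell(x)$ is the unique global minimizer of $h'(x,\cdot)$ for $x\in U$.

Testing with $y\in K(x)$ gives $h'\ge h-\|w\|^2/(2\rho)$. For an upper bound, let $\rho_k\to\infty$ and $(x^k,u^k)\to(x,u)$, and pass to a subsequence along which the maximizers $y^k$ converge to some $y$. The penalty terms stay bounded, so $y\in K(x)$ and $\limsup h'(x^k,u^k)\le h(x,u)$. Hence $h'\to h$ uniformly on bounded subsets of $U\times\mathbb R^n$.

If (a) failed, Lemma 3.1 would give $\eta$-escapes for every $\eta$, contrary to stability.

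For (b), fix a descent field $p$ on $\partial V$. For large $\rho$ we have $h'(x,p(x))<h'(x,0)$ on $\partial V$, and therefore also $h'(x,\ell(x))<h'(x,0)$. The segment between $p(x)$ and $\ell(x)$ thus avoids $0$. So $\ell$ has degree $\operatorname{ind}(V)\ne0$ on $V$. $\square$

For exact solutions of the subproblems, the index condition is also necessary.

**Theorem 5.1.** *Under Assumption 2.1, let $\bar x$ be an isolated solution.*

(a) *If its index is nonzero, then in every formulation $(\bar x,0)$ is a limit of exact solutions of subproblems with $w=0$ and $\rho_k\to\infty$.*

(b) *If its index is zero, then there are a formulation with one $C^\infty$ constraint and a neighborhood of $(\bar x,0)$ in which no subproblem has a solution, whatever $w$ and $\rho$ are.*

*Proof.* Use the coordinates $z(x,\eta)=(x,-h(x,0)-\eta)$ on $\mathbb R^{n+1}$. Then $0\in W(z)$ if and only if $\eta>0$. For small $r$, the punctured half-ball

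$$R=\{(x,\eta):\ \eta\ge0,\ 0<\|(x-\bar x,\eta)\|\le r\}$$

lies in $\Omega$, because $\bar x$ is isolated.

(a) Suppose that $a$ has no zero on $R$ for some small $r$. Let $V$ be the open ball of radius $r/2$ around $\bar x$. Take $x\in\partial V$, $\eta=0$, and a minimizer $y$ of $f(x,\cdot)$ on $K(x)$. The point $\zeta=(y,-h(x,0))$ lies in $E(z)$ and has the same last coordinate as $z$. So (4.1) gives $\langle a(z),x-y\rangle>0$.

By (2.3), the segment from $a(z(x,0))$ to $p(x)$ avoids $0$ for any descent field $p$. Thus $a(z(\cdot,0))$ has degree $\operatorname{ind}(V)$. Raising $\eta$ from $0$ to $r/2$ creates no zeros on $\partial V$ and ends with a map that has no zeros on $\overline V$. So the index is zero, a contradiction.

Hence there are $z^k\in\Omega$ with $z^k\to(\bar x,0)$ and $a(z^k)=0$. Then $b(z^k)>0$, and $b(z^k)\to0$ by continuity of $\nu$. With $\rho_k=1/b(z^k)$ we get $(0,1)+\rho_k\nu(z^k)=0$, so $z^k$ solves the subproblem.

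(b) Let $v_0$ be a continuous selection of $W$. It has no zeros where $\eta\le0$. On the flat face $R\cap\{\eta=0\}$ it is a descent field, so it has degree zero on the sphere $\|x-\bar x\|=r$.

In polar coordinates $R=\mathbb B\times(0,r]$, with flat face $\partial\mathbb B\times(0,r]$. By Hopf's extension theorem, $v_0$ extends without zeros from $\partial\mathbb B\times\{r\}$ to $\mathbb B\times\{r\}$. The union of this disk and the flat face is a retract of $R$. We obtain a continuous $d:R\to\mathbb R^n\setminus\{0\}$ that equals $v_0$ on the flat face.

Apply (SP) on $R$ to the multifunction equal to $\{1\}$ on the flat face and to $\{\tau>0:\tau d(z)\in W(z)\}$ elsewhere. The latter sets are nonempty, because there $W(z)$ is a neighborhood of $0$. Let $\tau$ be the selection. Then $\tau d$ on $R$ and $v_0$ on $\{\eta\le0\}$ together form a continuous selection of $W$ without zeros on the part of $\Omega$ near $(\bar x,0)$.

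Joining it to $v_0$ by a cutoff function gives a continuous selection $v$ on $\Omega$ with no zeros in $\Omega\cap Z$, where $Z$ is a compact neighborhood of $(\bar x,0)$. Apply Lemma 4.1 with $\theta=\|v\|+\operatorname{dist}(\cdot,Z)$. Then $\tilde v\ne0$ on $\Omega\cap Z$.

A solution of a subproblem satisfies $(0,1)+\lambda\nabla_\zeta G(z,z)=0$ for some $\lambda\ge0$. This requires $z\in\Omega$ and $\tilde v(z)=0$, so $z\notin Z$. $\square$

The criteria of Theorems 4.1 and 5.1 are different. The next example uses the Hopf map, the classical example of a robust zero of an underdetermined system.

**Example 5.1.** Let $H:\mathbb R^4\to\mathbb R^3$ be the quadratic Hopf map, so that $\|H(x)\|=\|x\|^2$. Take $f(x,y)=y_1-x_1$ and

$$K(x)=\{(x_1,x_2,x_3)-H(x)\}\times[-1,1].$$

The only feasible point is $0$, and it is a solution. The descent field $(H(x),0)$ omits a direction, so the index is zero.

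On the other hand, $H$ is not null-homotopic as a map from a sphere around $0$ to $\mathbb R^3\setminus\{0\}$. So every sufficiently small continuous perturbation of $H$ has a zero inside that sphere. Hence small translates of $K$ have exact solutions near $0$, and $0$ is stable. It is AKKT in every formulation, although in some formulation no exact subproblem solution comes near it.

## 6 Special Classes of Constraints

### 6.1 Example 1: Moving sets

**Proposition 6.1.** *Let $K(x)=c(x)+Q$, where $c$ is continuous and $Q$ is nonempty, compact and convex. If $x\mapsto x-c(x)$ is injective near a solution $\bar x$, then $\bar x$ is AKKT in every formulation.*

*Proof.* A continuous injective map has local degree $\pm1$. So, given a small ball around $\bar x$, for every sufficiently small continuous $d$ the ball contains a point $x$ with $x-c(x)+d(x)=\bar x-c(\bar x)$. At this point $N_{K(x)-d(x)}(x)=N_{K(\bar x)}(\bar x)$. Hence $r_{K-d}(x)\le\|F(x)-F(\bar x)\|$. Thus $\bar x$ is stable, and Theorem 4.1 applies. $\square$

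The hypothesis holds if $c$ is a contraction or if $-c$ is monotone. The description may be arbitrarily degenerate.

### 6.2 Example 2: Shared constraints

Instability also occurs in ordinary games. Let two players maximize $x_1$ and $x_2$, respectively, subject to $0\le x_1+x_2\le1$. Thus

$$f(x,y)=x_1-y_1+x_2-y_2,\qquad K(x)=[-x_2,1-x_2]\times[-x_1,1-x_1].$$

The solutions form the line $x_1+x_2=1$, and all are KKT points for the linear description.

For $K+(0,\sigma)$ with $\sigma>0$, the upper bound of the second player is inactive at every feasible point, so the residual is at least $1$. No compact set of solutions is path-stable. Indeed, all solutions lose the AKKT property if the two upper bounds are written as

$$(y_1+x_2-1)_+^2+(y_2+x_1-1)_+^4\le0 .$$

The direction of the diagonal gradient then tends to $(1,0)$, whereas $-F=(1,1)$. Note that Definition 3.1 allows perturbations that break the sharing of constraints.

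### 6.3 Example 3: Box constraints

For one given semialgebraic formulation, AKKT at a given point is a first-order statement over the reals. With rational data it is decidable by Tarski's theorem. Validity in every formulation is different.

We use the following result of Čadek, Krčál, Matoušek, Vokřínek and Wagner [4, Theorem 1.1(a)]. *For a fixed triangulation of $S^2$, no algorithm decides, given finite simplicial complexes $A\subset X$ with $\dim X=4$ and a simplicial map $\gamma:A\to S^2$, whether $\gamma$ extends continuously to $X$.* Franek and Krčál [7] derived from it that robust solvability of equations and inequalities on a cube is undecidable. We concentrate such a construction at one point.

**Theorem 6.1.** *Let $f=0$, and let $K\in\mathcal K$ have boxes as values, with $0\in K(0)$ and with graph given by a semialgebraic formula with rational coefficients. No algorithm decides, from this formula, whether the solution $0$ is AKKT in every formulation.*

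Here the epigraph form is a QVI with a constant operator and the box constraints $K(x)\times[0,\infty)$.

*Proof.* Realize $X$ as a subcomplex of the standard simplex of $\mathbb R^q$, and assume $A\ne\emptyset$. Identify the target of $\gamma$ with the unit sphere of $\mathbb R^3$ by a fixed semialgebraic homeomorphism defined over $\mathbb Q$. Put $c_0=1/20$ and

$$\pi(\xi)=\frac{(\xi-c_0\mathbf 1)_+}{\|(\xi-c_0\mathbf 1)_+\|_1}.$$

Every $\xi'\in X$ has a coordinate of size at least $1/5$. So if $\|\xi-\xi'\|_\infty\le c_0$, then $\pi(\xi)$ is defined and lies in the smallest simplex containing $\xi'$. Thus $\pi$ maps the $c_0$-neighborhoods of $X$ and $A$ into $X$ and $A$, and $\pi|_A$ is homotopic to the identity of $A$.

With $\hat\xi=\xi/\|\xi\|_1$, define

$$\alpha(\xi)=\|\xi\|_1\big(c_0-\operatorname{dist}_\infty(\hat\xi,X)\big)_+,\qquad \beta(\xi)=\|\xi\|_1\big(c_0-\operatorname{dist}_\infty(\hat\xi,A)\big)_+,$$

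and $H(\xi)=\beta(\xi)\gamma(\pi(\hat\xi))$. Products with a zero factor are read as zero. For $x=(\xi,x',x'')\in\mathbb R^q\times\mathbb R^3\times\mathbb R$, put

$$K(x)=[-1,1]^q\times\{x'-H(\xi)\}\times[x''-\alpha(\xi),\,x''+\alpha(\xi)].$$

This map is continuous and semialgebraic, and a formula for it is computable from $(X,A,\gamma)$. By Theorem 4.1, it suffices to show that $0$ is stable exactly when $\gamma$ does not extend. We test stability on translates.

Since $f=0$, the residual is $0$ at feasible points and $+\infty$ elsewhere. For $x$ and $d=(d_1,d_2,d_3)$ small, $x$ is feasible for $K-d$ if and only if

$$H(\xi)+d_2(x)=0,\qquad|d_3(x)|\le\alpha(\xi). \tag{6.1}$$

Suppose that $\gamma$ has an extension $\Gamma$. For $\delta>0$, take $d_1=0$, $d_2=\min\{\alpha(\xi),\delta\}\,\Gamma(\pi(\hat\xi))$ and $d_3=\delta$. If the inequality in (6.1) holds, then $H+d_2=(\beta+\delta)\Gamma(\pi(\hat\xi))\ne0$. So $0$ is unstable.

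Suppose that $\gamma$ has no extension. Fix a small $\sigma>0$, let $d$ be continuous with $\|d\|<\sigma c_0$, and consider the points $x=(\sigma\xi,0,0)$ with $\xi\in X$. They all satisfy the inequality in (6.1). For $\xi\in A$ we have $\|H(\sigma\xi)\|=\sigma c_0>\|d_2\|$.

If $H+d_2$ had no zero among these points, its normalization would be a map $X\to S^2$ whose restriction to $A$ is homotopic to $\gamma\circ\pi$, and hence to $\gamma$. The homotopy extension property would then give an extension of $\gamma$. So (6.1) has a solution of norm at most $\sigma$, and $0$ is stable. $\square$

## 7 Conclusion

For convex QEPs with continuous, nonempty and compact-valued constraint maps, the solutions that fail the AKKT condition in some formulation are exactly those that a deformation of the constraints can remove. For definable constraints, they are exactly the unstable solutions. When subproblems are solved exactly, the corresponding criterion for an isolated solution is that its index vanishes. These results also explain why WCCP is not a constraint qualification: for convex problems, it can fail to deliver multipliers only at solutions that are not path-stable.

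Two limitations remain. The results of Section 5 concern the existence of subproblem solutions near a given solution, and do not say which of them a particular solver returns. Also, the formulations constructed in Lemma 4.1 are $C^\infty$ but need not be analytic. We do not know whether polynomial formulations suffice in Theorems 4.1 and 5.1 when the data are polynomial.
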